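\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{result}{Result}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\newcommand{\bs}{{\bf s}}
\newcommand{\br}{{\bf r}}
\newcommand{\cH}{\mathcal H}
\newcommand{\cE}{\mathcal E}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{\Large\bf A Deterministic Formula for Gaussian Process Bayes Factors in High Dimension, with Application to Kernel and Covariate Selection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gaussian process models are routinely compared by their marginal likelihoods, yet little is known about what the comparison decides when the number of covariates in each model is a power of the sample size $n$. In this regime the log-Bayes factor can be a small power of $n$, far below the fluctuations of either log marginal likelihood.

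In this article we show that the log-Bayes factor is given by a deterministic formula, built from a self-consistent weight function on the covariate space. For every $\epsilon>0$ the error is almost surely $O(n^\epsilon\sqrt{1+V})$, where $V$ is an explicit discrepancy between the two models. The observations are independent and identically distributed, the response has bounded moments, and neither model need be correct. We assume bounded kernels, error variances bounded away from zero and infinity, and a moment inequality on the reproducing kernel Hilbert space. We verify this inequality for squared exponential and Mat\'ern kernels under log-concave, spherical or binary covariates whose pairwise distances concentrate.

We give three applications with $n\asymp d^\kappa$ observations and $d$ covariates. For covariates uniform on a sphere, and data generated by one of two fixed isotropic models, the Bayes factor is consistent exactly when the models differ in one of $\lceil2\kappa\rceil$ explicit numbers. For the same covariates and non-integer $\kappa>1$, a squared exponential kernel fitted by marginal likelihood matches the two harmonic degrees adjacent to $\kappa$, whenever the parameter set allows this. For uniform binary covariates, fixed hyperparameters and $1<\kappa<2$, the Bayes factor favours adding any irrelevant covariate if the model understates the residual variance of the best linear predictor.
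\end{abstract}

\tableofcontents

\section{Introduction}

Every Gaussian process regression requires a choice of covariates, of a covariance kernel and of its hyperparameters. The standard way to make all three choices is to compare marginal likelihoods, that is, to use Bayes factors \citep{KR95,RW06}. What these comparisons can learn about a kernel has been studied at length in fixed dimension, on growing domains \citep{MM84} and on fixed ones \citep{Stein99,Zhang04,QBL26}. Consistency of covariate selection has been proved by \citet{YP17} and \citet{JT21} when the number of relevant covariates is fixed.

\citet{MB18} proposed a general theory of Gaussian process Bayes factors in which the models themselves contain polynomially many covariates. They proved almost sure exponential convergence when the data follow the marginal distribution of one model and the two prior means are well separated, and they named the choice of the covariance function as the next problem. Their separation condition cannot hold when the prior means coincide, as they usually do in practice. The evidence then comes from the determinants and inverses of two random $n\times n$ matrices, and the difficulty is to evaluate them.

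Much is known about a single kernel matrix in high dimension. \citet{EK10} showed that it is essentially linear when $n$ is proportional to the dimension, and \citet{HHRM23} used this to find the limit of the log marginal likelihood divided by $n$. \citet{GMMM21} showed that kernel regression on the sphere learns one polynomial degree at a time as $n$ passes the integer powers of the dimension. Non-asymptotic deterministic approximations for ridge regression are due to \citet{CM24} and \citet{MS24}. They assume concentration of quadratic forms in the features, and their relative errors for terms involving the regression function are at best about $n^{-1/2}$.

These results do not determine a Bayes factor. A log marginal likelihood has order $n$ and fluctuates on the scale $\sqrt n$, so no deterministic approximation of it can have an error below $\sqrt n$. We shall see that the evidence for one kernel against another, or for one additional covariate, is often much smaller than this. The two likelihoods therefore have to be approximated together.

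Our main theorem does this. To each model $a$ we attach a number $\Psi_a$, computed from the model and the population distribution, and we prove that
\[
\log BF^n_{a,b}=-\tfrac12(\Psi_a-\Psi_b)+O\big(n^\epsilon\sqrt{1+V_{a,b}}\big)\quad\text{almost surely}.
\]
Here $V_{a,b}$ is a deterministic discrepancy that vanishes when $a=b$. The models may differ in their covariates, means, kernels and error variances, and both may be wrong. We need independent observations, bounded kernels and moments, error variances of order one, and the moment inequality (A3) of Section~\ref{sec:main}. The latter holds for the usual kernels with many, possibly correlated, covariates.

The formula gives explicit answers for uniform covariates on a sphere or a binary cube of dimension $d$. On the sphere we obtain a necessary and sufficient condition for consistent kernel selection. When $n\asymp d^\kappa$, the information about the degree $m$ part of the kernel has order $d^{\kappa-|m-\kappa|}$. This determines the limit of the fitted length-scale under misspecification, and the rate of the integrated Bayes factor. On the cube we compute the evidence for one irrelevant covariate under fixed hyperparameters, and find that it can diverge in the wrong direction.

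Several ingredients have precedents. The equation for our weight function appears in the non-rigorous replica calculations of \citet{MO05}, and its constant version in \citet{Sollich99}. Similar weights describe the bias of inverted subsampled matrices in \citet{NLLM25}. The leave-one-out method is that of \citet{SB95}, and deterministic approximations of log determinants for matrices with independent entries are developed in \citet{HLN07}. The new step is to control the difference between two models, in both its bias and its fluctuation, by a convexity gap that the same formula computes.

Section~\ref{sec:setup} gives the setup and the formula, and Section~\ref{sec:main} proves the main theorem. Section~\ref{sec:ill} verifies the assumptions and treats kernel selection. Section~\ref{sec:ibf} deals with unknown hyperparameters, and Section~\ref{sec:mis} with covariate selection under misspecification. Section~\ref{sec:end} concludes. Three auxiliary lemmas are proved in the Appendix.

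\section{General setup for Bayes factor based kernel and covariate selection}\label{sec:setup}

\subsection{The Gaussian process prior}

A model $a$ states that $y_i=f(x_i)+\epsilon_i$, where the errors are independent $N(0,\sigma_a^2)$ and $f$ is a Gaussian process with mean $\mu_a$ and kernel $k_a$. Both $\mu_a$ and $k_a$ may depend on $x\in\mathbb R^p$ only through a subset $\bs$ of its coordinates. Kernels are measurable and have separable reproducing kernel Hilbert spaces. Put
\[
\Sigma_a=\sigma_a^2I_n+\big(k_a(x_i,x_j)\big)_{i,j\le n},\qquad \br_a=\big(y_i-\mu_a(x_i)\big)_{i\le n}.
\]

\subsection{The true model}

Unless stated otherwise, $(x_1,y_1),\dots,(x_n,y_n)$ are independent copies of a pair $(x,y)$, and $\nu$ is the law of $x$. The true regression function is a fixed function, and the true errors need not be Gaussian or homoscedastic. The law of $(x,y)$, the dimension $p$ and the models may all change with $n$. Almost sure statements hold however the samples for different $n$ are coupled.

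\subsection{The Bayes factor and its deterministic counterpart}

With $L_a=\log\det\Sigma_a$ and $S_a=\br_a^T\Sigma_a^{-1}\br_a$, the Bayes factor of $a$ against $b$ is
\[
BF^n_{a,b}=\exp\{-\tfrac12(L_a+S_a-L_b-S_b)\}.
\]
Fix a model and drop its index. Let $\cH$ be the reproducing kernel Hilbert space of $k$, and let $\phi(x)=k(x,\cdot)$. For a bounded positive function $w$ define
\[
T_w=E[w(x)\,\phi(x)\otimes\phi(x)],\qquad C_w(x,x')=\ip{\phi(x)}{(I+nT_w)^{-1}\phi(x')}.
\]
By Lemma~\ref{lem:w}, for a bounded kernel the equation
\begin{equation}\label{eq:w}
w(x)=\frac1{\sigma^2+C_w(x,x)}
\end{equation}
has a unique solution, which can be found by iteration. With this $w$, set
\begin{align}
F&=\log\det(I+nT_w)+nE[\sigma^2w(x)-\log w(x)-1],\label{eq:F}\\
Q&=\min_{g\in\cH}\Big\{nE\big[w(x)(y-\mu(x)-g(x))^2\big]+\|g\|_{\cH}^2\Big\},\label{eq:Q}
\end{align}
and $\Psi=F+Q$.

For two models $a$ and $b$, let $o$ be their midpoint, whose mean, kernel and error variance are the averages of those of $a$ and $b$. Define
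\begin{equation}\label{eq:V}
B_{a,b}=2F_o-F_a-F_b,\qquad V_{a,b}=\max\{0,\ B_{a,b}+Q_a+Q_b-2Q_o\}.
\end{equation}

\section{Almost sure approximation of the log-Bayes factor}\label{sec:main}

Write $\|\cdot\|_q$ for the $L^q$ norm of a random variable. We assume that $a$, $b$ and $o$ satisfy the following conditions, with constants $\eta>0$ and $M_q$ that do not depend on $n$.
\begin{itemize}
\item[(A1)] $\eta\le\sigma^2\le1/\eta$ and $\bar k:=\sup_xk(x,x)\le1/\eta$.
\item[(A2)] $\|y-\mu(x)\|_q\le M_q$ for all $q\ge2$.
\item[(A3)] $\|g(x)\|_q\le M_q\big(\|g(x)\|_2+n^{-1/2}\|g\|_{\cH}\big)$ for all $g\in\cH$ and $q\ge2$.
\end{itemize}
Assumption (A3) says that the functions which can be learned from $n$ observations do not concentrate on sets of small probability. It is verified in Section~\ref{sec:verify}.

We take $n\ge4$. The symbols $\lesssim$ and $\asymp$ hide constants that depend only on the constants in the assumptions and on the order of the moment concerned. We write $U\prec u$ if $\|U\|_q\le C_{q,\epsilon}n^\epsilon u$ for all $q\ge2$ and $\epsilon>0$. If $U$ and $U'$ have bounded moments of all orders, then splitting on the event $|U'|\le n^\epsilon$ gives
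\begin{equation}\label{eq:trunc}
E|UU'|\prec E|U|+n^{-2}.
\end{equation}

We first collect some facts about a single model. Put $J=I+nT_1$ and $z(x)=J^{-1/2}\phi(x)$, and write $|\cdot|$ for the norm of $\cH$ or $\mathbb R^n$. The function $g=\ip{\xi}{z(\cdot)}$ satisfies $|\xi|^2=\|g\|_{\cH}^2+n\|g\|_2^2$. Hence
\begin{equation}\label{eq:z}
|z(x)|^2\le\bar k,\qquad nE[z\otimes z]\preceq I,\qquad \|\ip{\xi}{z(x)}\|_q\lesssim n^{-1/2}|\xi|.
\end{equation}
For a subsample of at least $n-2$ observations, with $z_i=z(x_i)$ and $r_i=y_i-\mu(x_i)$, let
\[
R=\Big(J^{-1}+\sigma^{-2}\sum z_i\otimes z_i\Big)^{-1},\qquad \beta=\sigma^{-2}R\sum r_iz_i .
\]
Given the subsample, $f-\mu$ has posterior mean $\ip{\beta}{z(x)}$ and posterior covariance $\ip{z(x)}{Rz(x')}$. By Lemma~\ref{lem:R}, $\|R\|_{\rm op}$ and $n^{-1/2}|\beta|$ have bounded moments of all orders.

Let $G=\Sigma^{-1}$ and $\alpha=G\br$. A superscript $(i)$ means that observation $i$ is removed. Define the predictive variance $s_i=\sigma^2+\ip{z_i}{R^{(i)}z_i}\in[\eta,2/\eta]$ and the predictive residual $e_i=r_i-\ip{\beta^{(i)}}{z_i}$. The Schur complement formula gives
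\begin{equation}\label{eq:loo}
\begin{gathered}
G_{ii}=1/s_i,\qquad \alpha_i=e_i/s_i,\qquad G_{ii}-G^{(j)}_{ii}=s_jG_{ij}^2,\\
L-L^{(i)}=\log s_i,\qquad S-S^{(i)}=s_i\alpha_i^2,
\end{gathered}
\end{equation}
and also $|G_{12}|\le\sigma^{-4}|\ip{z_1}{R^{(1,2)}z_2}|$. It follows from \eqref{eq:z} that
\begin{equation}\label{eq:mom}
\|e_1\|_q+\|\alpha_1\|_q+\sqrt n\,\|G_{12}\|_q\lesssim1.
\end{equation}

In Results~\ref{res:det} and~\ref{res:quad} and their proofs, $x,y,z,r,s,e$ refer to the first observation. The quantities $R,\beta$ are computed from the other $n-1$ observations, and $R_+,\beta_+$ from all $n$. We write $\bar U=E[U\mid x,y]$ and $U^\circ=U-\bar U$, and put $\tilde w(x)=E[1/s\mid x]$.

Our first result determines the expected log determinant up to a constant.

\begin{result}\label{res:det}
Assume (A1) and (A3). Then
\[
\|(1/s)^\circ\|_q\lesssim n^{-1/2},\qquad E|\tilde w(x)-w(x)|\lesssim\bar k/n,\qquad |EL-F|\lesssim1.
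\]
\end{result}

\begin{proof}
Removing observation $i$ changes $\ip{\xi}{R\xi'}$ by at most $\sigma^{-2}|\ip{R^{(i)}\xi}{z_i}\ip{R^{(i)}\xi'}{z_i}|$. By \eqref{eq:z} this has $L^q$ norm $\lesssim|\xi||\xi'|/n$. Lemma~\ref{lem:ES} therefore gives, for fixed $\xi$ and $\xi'$,
\begin{equation}\label{eq:fluct}
\|\ip{\xi}{(R-ER)\xi'}\|_q\lesssim n^{-1/2}|\xi||\xi'|.
\end{equation}
Conditionally on $x$ we may take $\xi=\xi'=z$. Thus $s^\circ$ and $(1/s)^\circ$ have conditional $L^q$ norms $\lesssim\bar kn^{-1/2}$, which proves the first claim.

The Sherman--Morrison formula gives $R-R_+=Rz\otimes Rz/s$ and $\sigma^{-2}R_+z=Rz/s$. Taking expectations in $I=R_+R_+^{-1}$ and using exchangeability, we get $I=(ER_+)J^{-1}+nE[Rz\otimes z/s]$. Let $\tilde R=(J^{-1}+nE[\tilde wz\otimes z])^{-1}$. Since $\tilde w\ge\eta/2$, we have $\|\tilde R\|_{\rm op}\lesssim1$. The last identity can be written as
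\[
(ER)\tilde R^{-1}-I=E(R-R_+)J^{-1}-nE\big[(1/s)^\circ\,(R-ER)z\otimes z\big].
\]
The first term on the right has trace norm $\lesssim\bar k$. The trace of the second against an operator $A$ of norm one is $nE[(1/s)^\circ\ip{A^Tz}{(R-ER)z}]$. This is $\lesssim\bar k$ in absolute value, by the Cauchy--Schwarz inequality and \eqref{eq:fluct}. Hence $ER-\tilde R$ has trace norm $\lesssim\bar k$.

Now $C_{\tilde w}(x,x)=\ip{z}{\tilde Rz}$, so
\[
\tilde w(x)\{\sigma^2+C_{\tilde w}(x,x)\}-1=-E[s^\circ(1/s)^\circ\mid x]+\tilde w(x)\ip{z}{(\tilde R-ER)z}.
\]
Both terms have $L^1$ norm $\lesssim\bar k/n$, the second because $E[z\otimes z]\preceq I/n$. Lemma~\ref{lem:w}(b) gives the second claim.

For the third, replace $k$ by $\tau k$ with $0<\tau\le1$. This preserves (A1) and (A3). We have
\[
\frac{d}{d\tau}EL_\tau=\frac{n-\sigma^2E\tr G_\tau}{\tau}=\frac{n(1-\sigma^2E\tilde w_\tau)}\tau .
\]
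By Lemma~\ref{lem:w}(c), $F_\tau$ is a minimum over $w$ of concave functions of $\tau$. So it is concave, and for almost every $\tau$ its derivative is the partial derivative at the minimizer. By \eqref{eq:w} this is $n(1-\sigma^2Ew_\tau)/\tau$. The second claim, applied to $\tau k$, shows that the two derivatives differ by $O(1)$. Finally, $EL_\tau$ and $F_\tau$ both tend to $n\log\sigma^2$ as $\tau\to0$.
\end{proof}

The quadratic form has an additional bias term. We can only bound it by $O(\sqrt n)$, but we shall see that most of it cancels between two models.

\begin{result}\label{res:quad}
Assume (A1)--(A3). Then $\big|ES-Q-nE[\bar e\,e^\circ(1/s)^\circ]\big|\prec1$.
\end{result}

\begin{proof}
Let $\tilde Q$ be the minimum in \eqref{eq:Q} with $\tilde w$ in place of $w$. Let $\ip{\tilde\beta}{z(\cdot)}$ be the minimizer, and put $\rho=r-\ip{\tilde\beta}{z}$. Then $|\tilde\beta|\lesssim\sqrt n$, the variable $\rho$ has bounded moments, and
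\[
J^{-1}\tilde\beta=nE[\tilde w\rho z],\qquad \tilde Q=nE[\tilde w\rho^2]+\ip{\tilde\beta}{J^{-1}\tilde\beta}.
\]
The residual of the minimizer for $w$ has bounded moments too. Evaluating each objective at the minimizer of the other, and using Result~\ref{res:det} with \eqref{eq:trunc}, we find $|\tilde Q-Q|\prec1$.

Put $\delta=E\beta-\tilde\beta$, $\chi=E[e^\circ(1/s)^\circ\mid x,y]$ and $\omega=E(\beta_+-\beta)=E[\alpha_1Rz]$. Then
\[
\bar e=\rho-\ip{\delta}{z},\qquad \bar\alpha_1=\tilde w\bar e+\chi,\qquad \|\chi\|_2\lesssim n^{-1/2}.
\]
For a unit vector $\xi$ we have $|\ip\xi\omega|\le\|\alpha_1\|_2\|\ip{R\xi}{z}\|_2$, so $|\omega|\lesssim n^{-1/2}$.

Take expectations in the normal equation $J^{-1}\beta_+=\sum_i\alpha_iz_i$, and subtract the equation for $\tilde\beta$. This gives
\[
\tilde R^{-1}\delta=nE[\chi z]-J^{-1}\omega .
\]
By \eqref{eq:z}, $|nE[\chi z]|\le\sqrt n\|\chi\|_2$. Hence $|\delta|\lesssim1$.

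The normal equation also gives $S=\sum_ir_i\alpha_i=\sum_i\rho_i\alpha_i+\ip{\tilde\beta}{J^{-1}\beta_+}$. Therefore
\begin{align*}
ES&=nE[\tilde w\rho^2]-\ip{\delta}{J^{-1}\tilde\beta}+nE[\rho\chi]+\ip{\tilde\beta}{J^{-1}(\tilde\beta+\delta+\omega)}\\
&=\tilde Q+nE[\bar e\chi]+nE[\ip\delta z\chi]+\ip{\tilde\beta}{J^{-1}\omega}.
\end{align*}
The last two terms are $O(1)$.
\end{proof}

We now compare two models. The sample versions of \eqref{eq:V} are
\[
\hat B=2L_o-L_a-L_b,\qquad \hat V=\hat B+S_a+S_b-2S_o .
\]
For any quantity $U$, let $\Delta U$ denote either $U_a-U_o$ or $U_b-U_o$.

\begin{result}\label{res:gap}
Assume (A1). For every data set, $\|\Delta G\|_F^2\lesssim\hat B\le\hat V$ and $|\Delta\alpha|^2\lesssim\hat V$.
\end{result}

\begin{proof}
Expanding the right side shows that
\[
S_a+S_b-2S_o=(\alpha_a-\alpha_o)^T\Sigma_a(\alpha_a-\alpha_o)+(\alpha_b-\alpha_o)^T\Sigma_b(\alpha_b-\alpha_o),
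\]
which is at least $\eta|\Delta\alpha|^2$. Next, write $\Sigma_a=A(I+D)A^T$ and $\Sigma_b=A(I-D)A^T$ with $D$ diagonal. Then $\Sigma_o=AA^T$ and $\hat B=-\sum_i\log(1-D_{ii}^2)\ge\|D\|_F^2$. With $A_1=A^{-T}(I+D)^{-1/2}$ we have $A_1A_1^T=G_a$ and $G_a-G_o=-A_1DA_1^T$. So $\|G_a-G_o\|_F\le\|D\|_F/\eta$, and likewise for $b$.
\end{proof}

\begin{result}\label{res:diff}
Assume (A1)--(A3). Then $\Delta L-\Delta F\prec\sqrt{1+V_{a,b}}$ and $\Delta S-\Delta Q\prec\sqrt{1+V_{a,b}}$.
\end{result}

\begin{proof}
We first treat the expectations. Let $W=1+E\hat V$. By Result~\ref{res:gap} and exchangeability,
\[
E(\Delta s_1)^2+E(\Delta\alpha_1)^2\lesssim W/n,\qquad E(\Delta G_{12})^2\lesssim W/n^2 .
\]
Since $e_1=s_1\alpha_1$, \eqref{eq:trunc} gives $E(\Delta e_1)^2\prec W/n$.

Apply Lemma~\ref{lem:ES} to $\Delta G_{11}=\Delta(1/s_1)$, conditionally on the first observation. By \eqref{eq:loo}, \eqref{eq:mom} and \eqref{eq:trunc},
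\[
E\{\Delta(1/s_1)^\circ\}^2\lesssim nE\{\Delta(s_2G_{12}^2)\}^2\prec E(\Delta G_{12})^2+\frac{E(\Delta s_2)^2}{n}+\frac1{n^2}\lesssim\frac W{n^2}.
\]
Now change the three factors of $\bar e\,e^\circ(1/s)^\circ$ one at a time. The first two have bounded moments, and the third has $L^q$ norms $\lesssim n^{-1/2}$. Hence
\[
n\big|\Delta E[\bar e\,e^\circ(1/s)^\circ]\big|\lesssim\sqrt n\,\|\Delta e_1\|_2+n\|\Delta(1/s_1)^\circ\|_2\prec\sqrt W .
\]
Results~\ref{res:det} and~\ref{res:quad} now give
\begin{equation}\label{eq:bias}
|E\Delta L-\Delta F|+|E\Delta S-\Delta Q|\prec\sqrt W .
\end{equation}
The variable $\hat V$ is the sum of $\Delta S-\Delta L$ over the two meanings of $\Delta$. So \eqref{eq:bias} implies $W\le1+V_{a,b}+C_\epsilon n^\epsilon\sqrt W$, and thus $W\prec1+V_{a,b}$.

We turn to the fluctuations. Let $Z$ be any of $\Delta L$, $\Delta S$ and $\hat V$. Let $\alpha_*$ be the largest $|\alpha_i|$ over all observations and the three models, so that $\alpha_*\prec1$ by \eqref{eq:mom}. By \eqref{eq:loo} and Result~\ref{res:gap},
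\[
\sum_i(Z-Z^{(i)})^2\lesssim(1+\alpha_*^4)\hat V .
\]
Lemma~\ref{lem:ES} and the Cauchy--Schwarz inequality give $\|Z-EZ\|_q\le C_{q,\epsilon}n^\epsilon\|\hat V\|_q^{1/2}$. The choice $Z=\hat V$ shows that $\hat V\prec W$. Then $Z-EZ\prec\sqrt W$ for the other two choices, and \eqref{eq:bias} completes the proof.
\end{proof}

Our main theorem follows by subtracting the two versions of Result~\ref{res:diff}. Its second assertion follows from Markov's inequality with large $q$ and the Borel--Cantelli lemma.

\begin{theorem}[Main theorem]\label{thm:main}
Suppose that the observations are independent and identically distributed, and that $a$, $b$ and their midpoint satisfy (A1)--(A3). Then
\[
\log BF^n_{a,b}+\tfrac12(\Psi_a-\Psi_b)\prec\sqrt{1+V_{a,b}} .
\]
In particular, for every $\epsilon>0$, almost surely for all large $n$,
\[
\big|\log BF^n_{a,b}+\tfrac12(\Psi_a-\Psi_b)\big|\le n^\epsilon\sqrt{1+V_{a,b}} .
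\]
This holds simultaneously over any deterministic collection of polynomially many pairs that satisfy the assumptions with the same constants.
\end{theorem}

\begin{remark}
The error cannot be improved in general, apart from the factor $n^\epsilon$. Take zero means and kernels, two different error variances, and $y\sim N(0,\sigma_b^2)$. Then the standard deviation of $\log BF^n_{a,b}$ and $\sqrt{V_{a,b}}$ both have order $\sqrt n\,|\sigma_a^2-\sigma_b^2|$.
\end{remark}

\begin{remark}
The classical approximation, which treats the features as Gaussian, minimizes \eqref{eq:F} over constant weights. By Lemma~\ref{lem:w}(c), its value exceeds $F$ by at least a constant times $n\Var\{\log w(x)\}$. It therefore gives $EL$ with bounded error only if this variance is $O(1/n)$.
\end{remark}

Next consider the sampling scheme of \citet{MB18}, in which the responses, given the covariates, follow the marginal distribution of $b$. Suppose $\mu_a=\mu_b$. The conditional expectation of $(BF^n_{a,b})^{1/2}$ is then $\exp(-\hat B/4)$. Since $E\,BF^n_{a,b}=1$, the square roots are uniformly integrable. So $BF^n_{a,b}\to0$ in probability if and only if $\hat B\to\infty$ in probability.

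Result~\ref{res:det} gives $E\hat B=B_{a,b}+O(1)$. Lemma~\ref{lem:ES}, \eqref{eq:loo} and Result~\ref{res:gap} give $\Var\hat B\lesssim E\hat B$. As $\hat B\ge0$, we obtain an exact criterion.

\begin{theorem}\label{thm:iff}
Let the covariates be independent with law $\nu$, and let the responses follow the marginal distribution of $b$. Suppose that $\mu_a=\mu_b$ and that $a$, $b$ and their midpoint satisfy (A1) and (A3). Then $BF^n_{a,b}\to0$ in probability if and only if $B_{a,b}\to\infty$.
\end{theorem}

\section{Illustrations}\label{sec:ill}

\subsection{Verification of the assumptions}\label{sec:verify}

Call $\nu$ \emph{hypercontractive} if $\|P\|_q\le C_{D,q}\|P\|_2$ for all polynomials $P$ of degree at most $D$, with constants free of the dimension. This holds for every log-concave law \citep{CW01}, for the uniform law on a sphere \citep{Beckner92}, and for the uniform law on $\{-1,1\}^p$ \citep{Bonami70}. By Minkowski's inequality it passes from $\nu$ to $\nu\otimes\nu$.

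\begin{result}\label{res:A3}
Let $\nu$ be hypercontractive and let $k$ satisfy (A1). Suppose that for each $q$ there is a polynomial $k_q(x,x')$, of degree bounded in $n$, with $\|k-k_q\|_{L^2(\nu\otimes\nu)}\lesssim n^{-q}$. Then (A3) holds.
\end{result}

\begin{proof}
Let $\Pi$ be the projection in $L^2(\nu)$ onto polynomials of degree at most that of $k_q$. For $g\in\cH$ put $g_1=g-\Pi g$. Then
\[
\|g_1\|_2^2=\ip{E[g_1\phi]}{g}\le\|g\|_{\cH}\Big\{\iint g_1(x)g_1(x')(k-k_q)(x,x')\,d\nu\,d\nu\Big\}^{1/2},
\]
so $\|g_1\|_2\lesssim n^{-q/2}\|g\|_{\cH}$. Since $\sup|g|\lesssim\|g\|_{\cH}$ and $\nu$ is hypercontractive, $\|g_1\|_{2q-2}\lesssim\|g\|_{\cH}$. The inequality $E|g_1|^q\le\|g_1\|_2\|g_1\|_{2q-2}^{q-1}$ now gives $\|g_1\|_q\lesssim n^{-1/2}\|g\|_{\cH}$. Finally, $\|\Pi g\|_q\lesssim\|g\|_2$.
\end{proof}

The hypothesis is preserved by averaging kernels, so it covers the midpoint as well. For the standard kernels, let
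\[
k(x,x')=\psi(Z),\qquad Z=(x_\bs-x'_\bs)^TD_\bs(x_\bs-x'_\bs),
\]
where $D_\bs$ is nonnegative definite and the fixed function $\psi$ is bounded on $[0,\infty)$ and smooth on $(0,\infty)$. This includes the squared exponential kernel and every Mat\'ern kernel. Suppose that, for independent $x$ and $x'$ and some $\delta>0$,
\begin{equation}\label{eq:conc}
EZ\asymp1,\qquad \Var Z\lesssim n^{-\delta}.
\end{equation}
The Taylor polynomial of $\psi$ of order $j-1$ at $EZ$ has error at most $C_j|Z-EZ|^j$. By hypercontractivity this has $L^2$ norm $\lesssim n^{-j\delta/2}$, so Result~\ref{res:A3} applies.

For Gaussian $x_\bs$ with covariance $\Gamma_\bs$, we have $EZ=2\tr(D_\bs\Gamma_\bs)$ and $\Var Z=8\tr\{(D_\bs\Gamma_\bs)^2\}$. Thus \eqref{eq:conc} holds when $|\bs|\ge n^\delta$ and the eigenvalues of $\Gamma_\bs$ and $|\bs|D_\bs$ are of order one. The total number $p$ of covariates is unrestricted.

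\subsection{The formula under symmetry}\label{sec:sym}

Suppose that $L^2(\nu)$ is an orthogonal sum of spaces $\mathcal V_m$ of finite dimensions $N_m$, with orthonormal bases satisfying $\sum_jY_{mj}(x)^2=N_m$ for all $x$. Spherical harmonics and the characters of the binary cube are examples. Consider models with zero mean and kernel
\[
k_a(x,x')=\sum_m\frac{a_m}{N_m}\sum_jY_{mj}(x)Y_{mj}(x'),\qquad a_m\ge0 .
\]
Let $f_0(x)=E[y\mid x]$, let $c_m$ be the squared norm of its projection on $\mathcal V_m$, and let $\sigma_c^2=E(y-f_0(x))^2$. These numbers define a model $c$, which we call the \emph{matched model}.

Put $\gamma_m=n/N_m$. Equation \eqref{eq:w} is solved by the constant $w=1/v_a$, where
\begin{equation}\label{eq:v}
v_a=U_a(v_a),\qquad U_a(v)=\sigma_a^2+\sum_m\frac{a_mv}{v+\gamma_ma_m}.
\end{equation}
With $\Omega_a(v)=n\log v+n\sigma_a^2/v+\sum_mN_m\log(1+\gamma_ma_m/v)$, we obtain
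\begin{equation}\label{eq:FQ}
F_a+n=\Omega_a(v_a)=\min_v\Omega_a(v),\qquad Q_a=\frac{n\sigma_c^2}{v_a}+\sum_m\frac{nc_m}{v_a+\gamma_ma_m}.
\end{equation}
Let $h(t)=t-1-\log t$. Substituting \eqref{eq:v} into \eqref{eq:FQ} gives the identity
\begin{equation}\label{eq:E}
\cE_a:=\Psi_a-\Psi_c=\Omega_c(v_a)-\Omega_c(v_c)+\sum_mN_m\,h\Big(\frac{v_a+\gamma_mc_m}{v_a+\gamma_ma_m}\Big).
\end{equation}
The difference of the two values of $\Omega_c$ and all the summands are nonnegative. The sum has the form of Whittle's spectral likelihood, with the effective error variance $v_a$ in place of $\sigma_a^2$. Under (A1), the second derivative of $\Omega_c$ in $\log v$ has order $n$ on $[\eta,2/\eta]$. So, on that interval,
\begin{equation}\label{eq:curv}
\Omega_c(v)-\Omega_c(v_c)\asymp n(v-v_c)^2 .
\end{equation}

We next bound the error term of Theorem~\ref{thm:main}. Write $Q_a(c)$ to show the dependence on the truth. It is linear in $(\sigma_c^2,c_0,c_1,\dots)$, and $Q_a(a)=n$ by \eqref{eq:v}. Let $o$ be the midpoint of $a$ and $c$. The nonnegativity of \eqref{eq:E}, with $o$ as the truth, gives
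\[
F_o+n\le F_a+Q_a(o)=F_a+\tfrac12\{n+Q_a(c)\}.
\]
This says that $B_{a,c}\le\cE_a$. Also $B_{a,c}+Q_a+Q_c-2Q_o=2B_{a,c}+\cE_a-2\cE_o$. Hence
\begin{equation}\label{eq:VE}
B_{a,c}\le\cE_a,\qquad V_{a,c}\le3\cE_a .
\end{equation}

\subsection{Selection among isotropic kernels}\label{sec:sphere}

Let $x$ be uniform on the sphere of radius $\sqrt d$ in $\mathbb R^d$, with $d\to\infty$ and $n$ at most a fixed power of $d$. Let $\mathcal V_m$ be the space of spherical harmonics of degree $m$, so that $N_m\sim d^m/m!$. Every continuous isotropic kernel has the form in Section~\ref{sec:sym}. Its part of degree above $j$ has squared $L^2$ norm $\sum_{m>j}a_m^2/N_m\lesssim d^{-j-1}$. By Result~\ref{res:A3}, (A1) therefore implies (A3). Define
\[
\mathcal I_m=\min\Big(N_m,\frac{n^2}{N_m}\Big),\qquad \mathcal D_{a,b}=n(v_a-v_b)^2+\sum_m\mathcal I_m(a_m-b_m)^2 .
\]
Only boundedly many degrees have $N_m\le n$, and $N_{m+1}/N_m\ge(m+3)/(m+1)$ for $d\ge5$. Hence $\sum_m\mathcal I_m\lesssim n$.

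Call $a$ \emph{regular} if it satisfies (A1) and $a_m\ge\eta$ whenever $N_m\le n$. For regular $a$ and $c$, the argument of $h$ in \eqref{eq:E} is bounded away from zero and infinity. Its distance from one has order $\min(1,\gamma_m)|a_m-c_m|$. With \eqref{eq:curv}, this gives $\cE_a\asymp\mathcal D_{a,c}$. Taking $c=b$ in \eqref{eq:VE}, we get $B_{a,b}\lesssim\mathcal D_{a,b}$ for regular $a$ and $b$.

In the other direction, put $t_m=\gamma_m(a_m-b_m)/\{2v_o+\gamma_m(a_m+b_m)\}$. By \eqref{eq:FQ},
\[
B_{a,b}=\{\Omega_a(v_o)-\Omega_a(v_a)\}+\{\Omega_b(v_o)-\Omega_b(v_b)\}-\sum_mN_m\log(1-t_m^2)\gtrsim\mathcal D_{a,b}.
\]
Combining these bounds with Theorems~\ref{thm:main} and~\ref{thm:iff} proves the following.

\begin{theorem}\label{thm:sphere}
Let $x$ be uniform on the sphere, let $n$ be at most a fixed power of $d$, and consider isotropic models with zero mean.
\begin{enumerate}
\item[(i)] Suppose that $y$ satisfies (A2), and that $a$ and the matched model $c$ satisfy (A1). Then
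\[
\log BF^n_{a,c}+\tfrac12\cE_a\prec\sqrt{1+\cE_a}.
\]
If $a$ and $c$ are regular, then $\cE_a\asymp\mathcal D_{a,c}$.
\item[(ii)] Suppose that $a$ and $b$ are regular and that the responses follow the marginal distribution of $b$. Then $BF^n_{a,b}\to0$ in probability if and only if $\mathcal D_{a,b}\to\infty$.
\end{enumerate}
\end{theorem}

When $n\asymp d^\kappa$, we have $\mathcal I_m\asymp d^{\kappa-|m-\kappa|}$. Degrees well below $\kappa$ carry little information because they contain few coefficients. Degrees between $\kappa$ and $2\kappa$ carry information although they contain more coefficients than there are observations. The second effect is familiar from the estimation of quadratic functionals \citep{KV18}.

The criterion has a simple form for kernels $\psi(|x-x'|^2/2d)$ in which $\psi$ is a fixed, nonconstant, completely monotone function, continuous at zero. This class contains the squared exponential, Mat\'ern and rational quadratic kernels.

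\begin{corollary}\label{cor:deriv}
Let $x$ be uniform on the sphere and $n\asymp d^\kappa$ with $\kappa>0$. Let $a$ and $b$ have zero means, kernels of this class, and fixed positive error variances. If the responses follow the marginal distribution of $b$, then $BF^n_{a,b}\to0$ in probability if and only if the two models differ in at least one of the $\lceil2\kappa\rceil$ numbers
\[
\sigma^2+\psi(0)-\psi(1),\qquad \psi^{(m)}(1)\quad(1\le m<2\kappa).
\]
\end{corollary}

\begin{proof}
With $t=x^Tx'/d$, the kernel is $\psi(1-t)=\sum_j(-1)^j\psi^{(j)}(1)t^j/j!$. The coefficients are positive and summable. Each $t^j$ is a convex combination of normalized Gegenbauer polynomials, and the weight of degree $j$ tends to one as $d\to\infty$. Hence
\begin{equation}\label{eq:lim}
a_m\to(-1)^m\psi_a^{(m)}(1)/m!,
\end{equation}
and both models are regular for large $d$.

Put $\delta_m=a_m-b_m$ and $\delta_*=\sigma_a^2-\sigma_b^2+\sum_{m\ge1}\delta_m$. The derivative of $U_a(v)/v$ is negative and of order one, so $|v_a-v_b|\asymp|U_a(v_b)-U_b(v_b)|$. From \eqref{eq:v},
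\begin{equation}\label{eq:U}
U_a(v_b)-U_b(v_b)=\delta_*+O\Big(\frac1n+\sum_{m\ge1}\min(1,\gamma_m)|\delta_m|\Big).
\end{equation}
If the derivatives differ at some order $1\le m<2\kappa$, then $\mathcal I_m\delta_m^2\to\infty$. If they all agree, the remainder in \eqref{eq:U} tends to zero, while $\delta_*$ tends to the difference in $\sigma^2+\psi(0)-\psi(1)$. If that difference is nonzero, then $\mathcal D_{a,b}\gtrsim n$.

Finally, suppose that all the numbers agree, and let $M=\lceil2\kappa\rceil$. The kernels then differ by a constant plus $O(|t|^M)$, and $Et^{2M}\lesssim d^{-M}\lesssim n^{-2}$. So $\delta_*=O(1/n)$, and $\sum_{m\ge1}\delta_m^2/N_m\lesssim n^{-2}$ because this sum is the variance of $k_a-k_b$. It follows that $\sum_m\mathcal I_m\delta_m^2=O(1)$. By the Cauchy--Schwarz inequality, the sum in \eqref{eq:U} is $\lesssim(\sum_m\mathcal I_m)^{1/2}/n\lesssim n^{-1/2}$. Hence $\mathcal D_{a,b}=O(1)$.
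\end{proof}

\section{Convergence of the integrated Bayes factor}\label{sec:ibf}

We remain in the setting of Theorem~\ref{thm:sphere}(i), and let the hyperparameters be unknown. Let $\Theta$ be a fixed compact box indexing isotropic models that satisfy (A1). Assume that the error variance and the kernel, in the supremum norm, are Lipschitz in $\theta$, uniformly in $n$. For a prior density $\pi$ bounded away from zero on $\Theta$, put
\[
IBF^n_{\Theta,c}=\int_\Theta BF^n_{\theta,c}\,\pi(\theta)\,d\theta .
\]
The Bayes factor between two families is the ratio of two such integrals.

\begin{result}\label{res:ibf}
Let $\cE_*=\inf_\Theta\cE_\theta$, and let $\hat\theta$ maximize the marginal likelihood over $\Theta$. For every $\epsilon>0$, almost surely,
\[
\log IBF^n_{\Theta,c}=-\tfrac12\cE_*+O\big(n^\epsilon\sqrt{1+\cE_*}\big).
\]
Moreover, $\hat\theta$ is within $n^{-4}$ of a point $\theta$ with $\cE_\theta\le\cE_*+O(n^\epsilon\sqrt{1+\cE_*})$.
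\end{result}

\begin{proof}
Almost surely for large $n$ we have $\sum_iy_i^2\le n^2$, and then $\log BF^n_{\theta,c}$ is $n^4$-Lipschitz in $\theta$. So $\log IBF^n_{\Theta,c}$ is within $O(\log n)$ of the maximum of this function. That maximum is within one of the value at the point of an $n^{-4}$-net nearest to $\hat\theta$.

Add to the net a point with $\cE_\theta\le\cE_*+1$. By Theorem~\ref{thm:sphere}(i) and a union bound, almost surely for large $n$, every point of the net satisfies
\[
\big|\log BF^n_{\theta,c}+\tfrac12\cE_\theta\big|\le n^{\epsilon/2}\sqrt{1+\cE_\theta}\le\tfrac14(\cE_\theta-\cE_*)+2n^\epsilon\sqrt{1+\cE_*}.
\]
Both claims follow.
\end{proof}

Consider now the squared exponential kernel $\sigma_f^2\exp(-\lambda|x-x'|^2/2d)$, with $\theta=(\sigma^2,\sigma_f^2,\lambda)$ in a compact box $\Theta\subset(0,\infty)^3$. As in \eqref{eq:lim}, its coefficients tend to $\sigma_f^2e^{-\lambda}\lambda^m/m!$, uniformly on $\Theta$.

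Let $n\asymp d^\kappa$ with $\ell<\kappa<\ell+1$ for an integer $\ell\ge1$. Suppose that each $c_m$ has a limit $c_m^*$, which is positive for $1\le m\le\ell+1$, and that $\sigma_c^2+\sum_{m>\ell}c_m\to u$. Define $\theta^*=(\sigma_*^2,\sigma_{f*}^2,\lambda_*)$ by
\begin{equation}\label{eq:star}
\lambda_*=\frac{(\ell+1)c^*_{\ell+1}}{c^*_\ell},\qquad \sigma_{f*}^2=\frac{\ell!\,e^{\lambda_*}c_\ell^*}{\lambda_*^\ell},\qquad \sigma_*^2=u-\sum_{m>\ell}a_m^*,
\end{equation}
where $a_m^*=\sigma_{f*}^2e^{-\lambda_*}\lambda_*^m/m!$.

\begin{theorem}\label{thm:se}
In this setting, suppose that $\theta^*$ lies in the interior of $\Theta$. Then $\hat\theta\to\theta^*$ almost surely. With $H=N_{\ell-1}+n^2/N_{\ell+2}$, for every $\epsilon>0$, almost surely,
\[
\log IBF^n_{\Theta,c}=-\frac{N_{\ell-1}}2\,h\Big(\frac{c^*_{\ell-1}}{a^*_{\ell-1}}\Big)-\frac{n^2(c^*_{\ell+2}-a^*_{\ell+2})^2}{4u^2N_{\ell+2}}+o(H)+O(n^\epsilon).
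\]
The first term is omitted when $\ell=1$.
\end{theorem}

\begin{proof}
Here $\gamma_m\to\infty$ for $m\le\ell$, and $\gamma_m\to0$ uniformly over $m>\ell$. So \eqref{eq:v} gives $v_c\to u$ and $v_\theta=\sigma^2+\sum_{m>\ell}a_m+o(1)$, uniformly on $\Theta$. In \eqref{eq:E}, a term with $m\le\ell$ is $O(N_m\log n)$, and the terms with $m\ge\ell+3$ sum to $O(n^2/N_{\ell+3})$. Degree zero and the degrees outside $\{\ell-1,\dots,\ell+2\}$ thus contribute $o(H)+O(\log n)$.

The ratio $a_{\ell+1}/a_\ell$ is continuous in $\lambda$ and tends uniformly to $\lambda/(\ell+1)$. By the intermediate value theorem we can choose $\lambda$, and then $\sigma_f^2$, so that $a_\ell=c_\ell$ and $a_{\ell+1}=c_{\ell+1}$. We then choose $\sigma^2$ in \eqref{eq:v} so that $v_\theta=v_c$. The resulting point $\theta_n$ tends to $\theta^*$, and
\begin{equation}\label{eq:Emin}
\cE_{\theta_n}=N_{\ell-1}\,h\Big(\frac{c^*_{\ell-1}}{a^*_{\ell-1}}\Big)+\frac{n^2(c^*_{\ell+2}-a^*_{\ell+2})^2}{2u^2N_{\ell+2}}+o(H)+O(\log n),
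\end{equation}
again without the first term when $\ell=1$.

Each of $n$, $\mathcal I_\ell$ and $\mathcal I_{\ell+1}$ exceeds $H$ by a positive power of $d$. For small $\epsilon$, any sequence with $\cE_\theta\lesssim H+n^\epsilon$ must therefore satisfy $v_\theta-v_c\to0$, $a_\ell-c_\ell\to0$ and $a_{\ell+1}-c_{\ell+1}\to0$. These limits force $\theta\to\theta^*$. Along such a sequence, the terms of degree $\ell-1$ and $\ell+2$ have the same asymptotic values as at $\theta_n$. Hence \eqref{eq:Emin} also holds for $\cE_*$, and Result~\ref{res:ibf} gives both claims.
\end{proof}

\begin{remark}
Suppose that the $c_m^*$ are the coefficients \eqref{eq:lim} of a Mat\'ern kernel. Then $m!\,c_m^*$ is a strictly log-convex moment sequence. So $\lambda_*$ increases strictly with $\ell$, and the leading constants in Theorem~\ref{thm:se} are nonzero. As long as $\theta^*$ stays inside $\Theta$, the fitted length-scale is a step function of $\kappa$.

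For $\kappa>3/2$, the evidence against the squared exponential family has order $d^{\ell-1}+n^2/d^{\ell+2}$. It stalls while $\kappa$ moves from $\ell$ to $\ell+1/2$, and then grows like $n^2$. For $1<\kappa\le3/2$ it is smaller than every power of $n$, although the family is wrong.
\end{remark}

\section{Covariate selection using Bayes factors in misspecified situations}\label{sec:mis}

Let $x$ be uniform on $\{-1,1\}^p$, and suppose that $f_0$ depends only on a set $\bs_0$ of $d$ covariates. Take $n\asymp d^\kappa$ with $1<\kappa<2$. Give each subset $\bs$ zero mean, error variance $\sigma^2$ and kernel $\sigma_f^2\exp(-\lambda|x_\bs-x'_\bs|^2/2d)$, where the three hyperparameters are fixed and positive. We compare $\bs_0$ with $\bs=\bs_0\cup\{j\}$ for an irrelevant covariate $j$. Both models satisfy \eqref{eq:conc}.

Section~\ref{sec:sym} applies, with one-dimensional spaces spanned by the characters $\prod_{i\in A}x_i$. Put $\tau=(1-e^{-2\lambda/d})/2\sim\lambda/d$. The kernel of $\bs_0$ has coefficients $a_A=\sigma_f^2\tau^{|A|}(1-\tau)^{d-|A|}$ for $A\subseteq\bs_0$. Along the segment from $\bs_0$ to $\bs$, indexed by $t\in[0,1]$, the coefficient of $A$ is $(1-t\tau)a_A$ and that of $A\cup\{j\}$ is $t\tau a_A$. Define
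\[
a_{\rm lin}=\sigma_f^2\lambda e^{-\lambda},\qquad u=\sigma^2+\sigma_f^2\{1-(1+\lambda)e^{-\lambda}\},\qquad u_0=\sigma_c^2+\sum_{|A|\ge2}c_A .
\]
Thus $u_0$ is the true residual variance of the best linear predictor, and $u$ is the value the model expects.

For $|A|\ge2$ we have $na_A\lesssim n/d^2\to0$. For $|A|=1$ we have $na_A\to\infty$ and $n\tau a_A\to0$, and the sum of these $a_A$ tends to $a_{\rm lin}$. Consider the change in the function $U$ of \eqref{eq:v} along the segment. The sets with $|A|\ge2$ contribute $o(\tau)$, those with $|A|=1$ contribute $\tau\{ta_{\rm lin}+o(1)\}$, and the empty set contributes $O(1/n)=o(\tau)$. Also $\partial U/\partial v\lesssim d/n+n/d^2\to0$. Hence
\[
v_0\to u,\qquad v_t-v_0=\tau\{ta_{\rm lin}+o(1)\}.
\]
By \eqref{eq:FQ},
\[
\frac{dF_t}{dt}=n\tau\sum_{A\subseteq\bs_0}a_A\Big\{\frac1{v_t+nt\tau a_A}-\frac1{v_t+n(1-t\tau)a_A}\Big\}.
\]
The term $A=\emptyset$ integrates to $O(\log n)$, and the same three cases give $F_t-F_0=n\tau\{ta_{\rm lin}/u+o(1)\}$.

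In $Q_t$, the terms with $|A|\le1$ sum to $O(d)$ and change by a relative amount $O(\tau)$. In all the other terms the denominator is $u+o(1)$ and changes by $\tau\{ta_{\rm lin}+o(1)\}$. So $Q_t-Q_0=-n\tau\{ta_{\rm lin}u_0/u^2+o(1)\}$. Taking $t=1/2$ and $t=1$ shows that $V_{\bs,\bs_0}=O(n/d)$, and Theorem~\ref{thm:main} yields the following.

\begin{theorem}\label{thm:cube}
In this setting, let $y$ satisfy (A2) and let $p$ be at most a fixed power of $n$. Almost surely, uniformly over $j\notin\bs_0$,
\[
\log BF^n_{\bs_0\cup\{j\},\,\bs_0}=\frac nd\Big\{\frac{\sigma_f^2\lambda^2e^{-\lambda}}{2u^2}\,(u_0-u)+o(1)\Big\}.
\]
\end{theorem}

\begin{remark}
If $\liminf(u_0-u)>0$, every irrelevant covariate is favoured by a diverging Bayes factor. This can happen with Gaussian errors and the correct error variance. The extra covariate moves prior variance from main effects to interactions, and so raises the effective error variance towards its true value. Since $n/d\ll\sqrt n$, the effect is invisible to separate approximations of the two marginal likelihoods.
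\end{remark}

\section{Summary, conclusion and future direction}\label{sec:end}

Under (A1)--(A3), a Gaussian process Bayes factor can be computed from the population distribution by solving one fixed point equation for each model. The error is governed by the discrepancy between the models, so the formula remains informative when the evidence is a small power of $n$. For spherical covariates it identifies which kernels can be told apart and what a misspecified kernel learns. For binary covariates it shows how fixed hyperparameters can reverse covariate selection.

Some questions remain. Our uniformity covers polynomially many models and smooth finite-dimensional families, and it does not reach a search over all $2^p$ subsets. The main theorem allows correlated covariates, but we have solved \eqref{eq:w} explicitly only under symmetry. Dependent observations and noise-free data require other arguments.

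\appendix
\section{Appendix}

\begin{lemma}\label{lem:w}
Let $k$ be bounded and $\sigma^2>0$. Consider weights bounded away from zero and infinity, and put $\Phi_w(x)=w(x)\{\sigma^2+C_w(x,x)\}-1$.
\begin{enumerate}
\item[(a)] Equation \eqref{eq:w} has a unique solution.
\item[(b)] Any two weights satisfy $\sigma^2E|w-w'|\le E|\Phi_w-\Phi_{w'}|$.
\item[(c)] Along a path $w_t=we^{t\xi}$ with $\xi$ bounded, the right side of \eqref{eq:F} has first derivative $nE[\xi\Phi_{w_t}]$ and second derivative at least $n\sigma^2E[w_t\xi^2]$. In particular, the solution of \eqref{eq:w} minimizes it.
\end{enumerate}
\end{lemma}

\begin{proof}
The inequality $(I+nT_w)^{-1}nT_w(I+nT_w)^{-1}\preceq(I+nT_w)^{-1}$ gives
\begin{equation}\label{eq:ward}
n\int w(x)C_w(x,x')^2\,\nu(dx)\le C_w(x',x').
\end{equation}
Along a smooth path of weights, $\frac d{dt}C_{w_t}(x,x)=-n\int C_{w_t}(x,x')^2\dot w_t(x')\,\nu(dx')$.

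For (b), take $w_t=w'+t(w-w')$ and let $\varsigma$ be the sign of $w-w'$. Then
\[
\frac d{dt}E[\varsigma\,w_tC_{w_t}(x,x)]\ge\int|\dot w_t(x')|\Big\{C_{w_t}(x',x')-n\int w_t(x)C_{w_t}(x,x')^2\nu(dx)\Big\}\nu(dx')\ge0 .
\]
Hence $E[\varsigma(\Phi_w-\Phi_{w'})]\ge\sigma^2E|w-w'|$.

For (a), the map $w\mapsto1/\{\sigma^2+C_w(x,x)\}$ is increasing and takes values in $[1/(\sigma^2+\bar k),1/\sigma^2]$. Its iterates from the constant $1/\sigma^2$ decrease to a fixed point, by dominated convergence. Two fixed points agree almost everywhere by (b), and then everywhere by \eqref{eq:w}.

For (c), direct differentiation gives the first derivative. The second derivative is
\[
nE\big[w_t\xi^2\{\sigma^2+C_{w_t}(x,x)\}\big]-n^2\iint w_t(x)w_t(x')C_{w_t}(x,x')^2\xi(x)\xi(x')\,d\nu\,d\nu .
\]
Now use $2\xi(x)\xi(x')\le\xi(x)^2+\xi(x')^2$ and \eqref{eq:ward}.
\end{proof}

The next lemma is an instance of the small-ball method of \citet{KM15}.

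\begin{lemma}\label{lem:R}
Assume (A1) and (A3), and compute $R$ from between $n/2$ and $n$ observations. Then $\|R\|_{\rm op}$ has bounded moments of all orders. Under (A2), so does $n^{-1/2}|\beta|$.
\end{lemma}

\begin{proof}
Let $|\xi|^2=n$ and $g=\ip\xi{z(\cdot)}$. Then $\ip\xi{R^{-1}\xi}=\|g\|_{\cH}^2+\sigma^{-2}\sum g(x_i)^2$. Fix a small $\delta\le1/2$. If $\|g\|_{\cH}\ge\delta\sqrt n$, this is at least $\delta^2n$.

Otherwise $\|g\|_2^2\ge3/4$ and $\|g\|_4\le2M_4$. The Paley--Zygmund inequality gives $E\min(|g|,1)\ge c_0$, where $c_0>0$ does not depend on $\delta$. Consider the largest difference between the empirical and population means of $\min(|g|,1)$ over the ball $\|g\|_{\cH}\le\delta\sqrt n$. By symmetrization and contraction, its expectation is $\lesssim\delta$. By the bounded differences inequality, it is below $c_0/2$ with probability $1-e^{-c_1n}$ when $\delta$ is small; see \citet{BLM13} for these three tools.

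On that event $\sum g(x_i)^2\gtrsim n$ for all such $g$, so $\|R\|_{\rm op}\lesssim1$. Off it, $\|R\|_{\rm op}\le\|J\|_{\rm op}\lesssim n$. This proves the first claim.

For the second, $\ip\beta{R^{-1}\beta}=\sigma^{-2}\sum r_i\ip\beta{z_i}\le\sigma^{-1}|\br|\ip\beta{R^{-1}\beta}^{1/2}$. Hence $|\beta|^2\le\sigma^{-2}\|R\|_{\rm op}|\br|^2$.
\end{proof}

\begin{lemma}\label{lem:ES}
Let $Z$ be a function of independent variables, and let $Z^{(i)}$ not depend on the $i$-th of them. For $q\ge2$,
\[
\|Z-EZ\|_q\le C_q\Big\|\Big\{\sum_i(Z-Z^{(i)})^2\Big\}^{1/2}\Big\|_q .
\]
\end{lemma}

\begin{proof}
This is a standard moment version of the Efron--Stein inequality. Let $E_i$ denote conditional expectation given the first $i$ variables. The martingale differences of $Z$ are $(E_i-E_{i-1})(Z-Z^{(i)})$. Burkholder's inequality bounds $\|Z-EZ\|_q$ by $C_q$ times the $L^q$ norm of their square function. Now apply the inequality $\|(\sum_i|E_iU_i|^2)^{1/2}\|_q\le C_q\|(\sum_iU_i^2)^{1/2}\|_q$ of \citet{Stein70}, which holds for arbitrary $U_i$ and any filtration.
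\end{proof}

\end{document}
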